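# Norm Closedness Suffices in the Constraint Qualifications for Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The nondifferentiable Abadie and generalized Zangwill constraint qualifications for a vector optimization problem (VOP) require the cone generated by the MP subdifferentials of the active constraints to be closed. The known proof of the KKT condition uses closedness in the weak\* topology. We show that norm closedness is enough in every Banach space, although the two closures of such a cone can differ in every nonreflexive space. The reason is a general theorem: a weak\* σ-compact subset of a dual Banach space that is a finite union of convex sets is weak\* closed as soon as it is norm closed. This theorem also extends the dual part of the closed range theorem from subspaces to weak\* closed convex sets. It reduces the Farkas lemma and stable duality for lower semicontinuous convex problems in Banach spaces to norm closedness.

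**Keywords** Vector optimization problem · Constraint qualification · MP subdifferential · Closed range theorem · Stable duality

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$ and bidual $X^{**}$. For $U\subseteq X^*$, we write $\operatorname{cl}U$ for the norm closure and $\operatorname{cl}^*U$ for the weak\* closure. The closed ball of $X^*$ with center $0$ and radius $r$ is $B_r$, and $[1,m]=\{1,\dots,m\}$. For $y,z\in R^L$, the relation $y<z$ means strict inequality in every coordinate. We study the problem

$$
\text{(VOP)}\qquad \min\ F(x)\quad\text{s.t.}\quad u_i(x)\le 0,\ i\in[1,m],\qquad v_j(x)=0,\ j\in[1,n],
$$

where $F=(f_1,\dots,f_L)^T:X\to R^L$ and $u_i,v_j:X\to R$. Its feasible set is $K$, and $M(\hat x)$ is the set of inequality constraints active at $\hat x\in K$. The point $\hat x$ is weakly efficient if no $x\in K$ satisfies $F(x)<F(\hat x)$.

Huang, Li and Wu [1] proved a KKT condition for (VOP) in terms of the Michel–Penot (MP) subdifferential [3], under either of two constraint qualifications of Ye [2]. Each qualification has two parts. The first concerns directions. The second requires the convex cone $\mathcal A\subseteq X^*$ generated by the subdifferentials of the active constraints to be closed. No topology is named in [1], but the proof uses the bipolar identity $\mathcal A^{00}=\mathcal A$, which amounts to weak\* closedness. In spaces such as $C[0,1]$, $L^1$ and $L^\infty$, norm closedness is in general a weaker property of convex cones, and it can be tested with convergent sequences. This raises the following question.

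> *Does the KKT condition still hold if $\mathcal A$ is only norm closed?*

The question concerns more than (VOP). Weak\* closedness of a set of the same kind is the standard hypothesis in the Farkas lemma [4], in Guignard-type qualifications in Banach spaces [5], and in the closedness-type regularity conditions of convex duality [6–8]. It is known to follow from norm closedness in three situations.

- The space is reflexive. This is Mazur's theorem.
- The set is the range of an adjoint operator or a sum of two annihilators. This is the closed range theorem [9, 10].
- Bounded parts of the set are represented by bounded multipliers, as in Jameson's property (G) [11]. The Krein–Šmulian theorem then applies.

See [12, 13] for uses of closed range arguments in infinite programming. The second situation reduces to the third by the open mapping theorem. For cones this reduction is not available, since a closed multiplier cone may have unbounded multipliers even in $R^3$ (Example 2.1). A negative answer is also suggested by the fact that $\operatorname{cl}\mathcal A$ and $\operatorname{cl}^*\mathcal A$ can differ in every nonreflexive space (Theorem 5.1).

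The aim of this paper is to show that the answer is nevertheless positive in every Banach space. We prove that a weak\* σ-compact finite union of convex sets is weak\* closed whenever it is norm closed. To our knowledge this is new even for a single convex cone. The proof applies Baire's theorem to the points of the set that are visible from a supposed missing limit. Visible points of convex sets are a known notion; see [14]. A related use of countable unions of closed sets is Saint Raymond's renorming of $F_\sigma$-embeddings, presented in [15].

Section 2 contains the closedness theorem. In Sect. 3, we derive the KKT condition under norm closedness, and we show that this hypothesis is necessary for convex constraints satisfying the Abadie inclusion. Section 4 treats closed ranges and stable duality. In Sect. 5, we show that several natural strengthenings of these results hold only in reflexive spaces.

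## 2 Closedness of the Multiplier Cones of (VOP)

In this section, we show that the two notions of closedness agree for the multiplier cones of (VOP). We begin with the definitions and known facts that are used.

**Definition 2.1** (See [3]) The MP directional derivative and the MP subdifferential of $h:X\to R$ at $\hat x$ are

$$
h^\diamond(\hat x,d)=\sup_{z\in X}\limsup_{t\downarrow0}\frac{h(\hat x+t(d+z))-h(\hat x+tz)}{t},
$$

$$
\partial^\diamond h(\hat x)=\{x^*\in X^*:\langle x^*,d\rangle\le h^\diamond(\hat x,d),\ \forall d\in X\}.
$$

**Lemma 2.1** (See [1, 3]) *Let $h$ be Gâteaux differentiable at $\hat x$ or Lipschitz near $\hat x$. Then $\partial^\diamond h(\hat x)$ is nonempty, convex and weak\* compact, and $h^\diamond(\hat x,\cdot)$ is its support function. This set is $\{Dh(\hat x)\}$ if $h$ is Gâteaux differentiable at $\hat x$. It is the subdifferential of convex analysis if $h$ is continuous and convex.*

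**Lemma 2.2** Krein–Šmulian Theorem (see [9]). *A convex set $C\subseteq X^*$ is weak\* closed if $C\cap B_r$ is weak\* closed for every $r>0$.*

Whenever (VOP) is considered, we fix $\hat x\in K$ and assume, as in [1], that each $u_i$ and each $v_j$ is Gâteaux differentiable at $\hat x$ or Lipschitz near $\hat x$. Put

$$
\mathcal A=\sum_{i\in M(\hat x)}R_+\partial^\diamond u_i(\hat x)+\sum_{j\in[1,n]}R_+\partial^\diamond v_j(\hat x)-\sum_{j\in[1,n]}R_+\partial^\diamond v_j(\hat x),
$$

$$
\mathcal B=\sum_{i\in M(\hat x)}R_+\partial^\diamond u_i(\hat x)+\sum_{j\in[1,n]}R\,\partial^\diamond v_j(\hat x).
$$

The convex cone $\mathcal A$ occurs in the necessary condition [1, Theorem 2.1]. The cone $\mathcal B$ has one multiplier for each equality and occurs in the sufficient condition [1, Theorem 2.3]. It need not be convex, but it is a union of $2^n$ convex cones, one for each choice of signs.

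**Definition 2.2** A subset of a dual Banach space is weak\* σ-compact if it is a countable union of weak\* compact sets.

**Lemma 2.3** *Weak\* closed sets are weak\* σ-compact. Weak\* σ-compactness is preserved by countable unions, finite sums, intersection with a weak\* closed set, weak\* continuous linear maps, and passage to the generated convex cone.*

*Proof* The balls $B_r$ are weak\* compact, which gives the first assertion. The next four follow because compactness is preserved by finite products, closed subsets and continuous maps. Finally, let $W_1\subseteq W_2\subseteq\cdots$ be nonempty and weak\* compact. The convex cone generated by their union is the union over $p$ of the weak\* compact sets

$$
\Big\{\sum_{k=1}^p\lambda_ka_k:\ 0\le\lambda_k\le p,\ a_k\in W_p\Big\}.\qquad\square
$$

The next lemma is the main step.

**Lemma 2.4** *Let $Z$ be a Banach space, and let $\tau$ be a Hausdorff locally convex topology on $Z$ that is weaker than the norm topology. Let $U=C_1\cup\dots\cup C_k$, where each $C_i$ is bounded, convex and norm closed. If $U=\bigcup_{p=1}^\infty W_p$ with each $W_p$ $\tau$-closed, then $U$ is $\tau$-closed.*

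*Proof* Suppose that some point of the $\tau$-closure of $U$ is not in $U$. After a translation, this point is $0$.

Choose a $\tau$-closed convex $\tau$-neighborhood $V$ of $0$ that misses every $C_i$ whose $\tau$-closure does not contain $0$. Intersect $U$, the $C_i$ and the $W_p$ with $V$, and discard the $C_i$ that become empty. The hypotheses are preserved. We may therefore assume that

$$
0\notin U,\qquad 0\ \text{is in the }\tau\text{-closure of every }C_i. \tag{1}
$$

For $y\in U$, define

$$
\sigma(y)=\min\{s\in[0,1]:sy\in U\},\qquad q(y)=\sigma(y)y .
$$

The minimum exists because $U$ is norm closed, and it is positive because $0\notin U$. The function $\sigma$ is lower semicontinuous on $U$ in the norm topology. Indeed, if $y_\nu\to y$ in $U$ and $\sigma(y_\nu)\to s$, then $sy\in U$, and so $\sigma(y)\le s$.

Consider the set of points of $U$ visible from $0$,

$$
N=\{y\in U:\sigma(y)=1\}=\bigcap_{\nu=1}^\infty\{y\in U:\sigma(y)>1-1/\nu\}.
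$$

The minimality of $\sigma(y)$ shows that $q(y)\in N$ for all $y\in U$. Thus $N$ is a nonempty $G_\delta$ subset of the complete metric space $U$, and hence a Baire space. The sets $N\cap W_p$ are norm closed in $N$ and cover it. Consequently, there are $p$, $y_0\in N$ and $r>0$ such that

$$
y\in N,\quad\|y-y_0\|<r\quad\Longrightarrow\quad y\in W_p .
$$

Since $\sigma\le1=\sigma(y_0)$ and $\sigma$ is lower semicontinuous, $\sigma$ is continuous at $y_0$. Hence $q(y)\to y_0$ as $y\to y_0$ in $U$. As $q$ takes its values in $N$, there is $\eta>0$ such that

$$
y\in U,\quad\|y-y_0\|\le\eta\quad\Longrightarrow\quad q(y)\in W_p. \tag{2}
$$

Take $i$ with $y_0\in C_i$, and take $t\in(0,1)$ with $t\operatorname{diam}C_i\le\eta$. By (1), some net $(y_\alpha)$ in $C_i$ is $\tau$-convergent to $0$. The points

$$
w_\alpha=(1-t)y_0+ty_\alpha
$$

belong to $C_i$ and satisfy $\|w_\alpha-y_0\|\le\eta$. By (2), $\sigma(w_\alpha)w_\alpha\in W_p$. Pass to a subnet along which $\sigma(w_\alpha)\to s\in[0,1]$. Since $W_p$ is $\tau$-closed, we obtain

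$$
s(1-t)y_0\in W_p\subseteq U .
$$

But $s(1-t)<1$, which contradicts $\sigma(y_0)=1$. □

**Theorem 2.1** Closedness Theorem. *Let $U\subseteq X^*$ be weak\* σ-compact and a finite union of convex sets. Then $U$ is weak\* closed if and only if it is norm closed. More generally,*

$$
(\operatorname{cl}^*U)\setminus U\ \subseteq\ \operatorname{cl}^*\big((\operatorname{cl}U)\setminus U\big). \tag{3}
$$

*Proof* A weak\* closed set is norm closed. Conversely, let $U=C_1\cup\dots\cup C_k$ be norm closed, with each $C_i$ convex. Replacing $C_i$ by $\operatorname{cl}C_i\subseteq U$, we may assume that each $C_i$ is norm closed. Lemma 2.4, applied to $Z=X^*$ with its weak\* topology, shows that $U\cap B_r$ is weak\* closed for every $r>0$.

Fix $i$. By Zorn's lemma, $C_i$ is contained in a maximal convex subset $P$ of $U$. The set

$$
P'=\bigcup_{r>0}\operatorname{cl}^*(P\cap B_r)
$$

is an increasing union of convex sets, and $P\subseteq P'\subseteq U$. Hence $P'=P$. It follows that each $P\cap B_r$ is weak\* closed, and so $P$ is weak\* closed by Lemma 2.2. Therefore $\operatorname{cl}^*C_i\subseteq U$. There are only finitely many $C_i$, so $U$ is weak\* closed.

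To prove (3), drop the assumption that $U$ is norm closed. Let $z\in\operatorname{cl}^*U$ lie outside the right-hand side of (3). Choose a weak\* closed convex weak\* neighborhood $V$ of $z$ that misses $(\operatorname{cl}U)\setminus U$. Then $U\cap V=(\operatorname{cl}U)\cap V$ is norm closed. It is also weak\* σ-compact and a finite union of convex sets. By the first part it is weak\* closed, and so it contains $z$. □

Lemmas 2.1 and 2.3 now give the following conclusion.

**Corollary 2.1** *Each of the cones $\mathcal A$ and $\mathcal B$ is weak\* closed if and only if it is norm closed.*

The next example shows that this cannot be obtained by first bounding the multipliers.

**Example 2.1** Let $X=R^3$, $\hat x=0$ and $e(s)=(1,\cos s,\sin s)^T$. Consider the single constraint

$$
u(x)=\max_{0\le s\le2\pi}s\langle e(s),x\rangle\le0 .
$$

Then $\partial^\diamond u(0)=\operatorname{co}\{se(s):0\le s\le2\pi\}$. Since $e(0)=e(2\pi)$, the cone $\mathcal A$ is the closed circular cone generated by all the $e(s)$. For $0<s<2\pi$, the vector $e(s)$ spans an extreme ray of $\mathcal A$. Hence $e(s)\in\alpha\,\partial^\diamond u(0)$ with $\alpha\ge0$ forces $\alpha\ge1/s$, although $\|e(s)\|=\sqrt2$.

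**Remark 2.1** Finite unions cannot be replaced by countable ones in Theorem 2.1, as an orthonormal sequence in a Hilbert space shows. Completeness is needed as well. Let $X$ be an incomplete normed space, and let $\xi$ belong to its completion but not to $X$. Then $\ker\xi\subseteq X^*$ is norm closed and σ-compact for $\sigma(X^*,X)$, but it is not $\sigma(X^*,X)$-closed.

**Remark 2.2** The first assertion of Theorem 2.1 extends to Fréchet spaces $X$, with "norm closed" replaced by "sequentially closed in the strong topology". Replace the balls $B_r$ by the polars $V^\circ$ of a decreasing base of neighborhoods of $0$, and apply Lemma 2.4 in the Banach space spanned by $V^\circ$. Lemma 2.2 holds in this setting [16, IV.6.4].

## 3 Optimality Conditions and Exact Penalization for (VOP)

In this section, we answer the question of Sect. 1. The contingent cone and the cone of feasible directions of $K$ at $\hat x$ are

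$$
T_K(\hat x)=\{d:\exists\,t_k\downarrow0,\ d_k\to d,\ \hat x+t_kd_k\in K\},
$$

$$
D_K(\hat x)=\{d:\hat x+td\in K\text{ for all small }t>0\}.
$$

Put

$$
\Lambda=\{d\in X:\langle a,d\rangle\le0,\ \forall a\in\mathcal A\},\qquad G=\operatorname{co}\bigcup_{l\in[1,L]}\partial^\diamond f_l(\hat x).
$$

The KKT condition of [1] is the inclusion

$$
0\in G+\mathcal A. \tag{4}
$$

If $d\in\Lambda$, then $u_i^\diamond(\hat x,d)\le0$ for $i\in M(\hat x)$, and $v_j^\diamond(\hat x,d)=0$ for all $j$. Thus the directional part of the nondifferentiable Abadie qualification in [1] implies $\Lambda\subseteq T_K(\hat x)$. That of the generalized Zangwill qualification implies $\Lambda\subseteq\operatorname{cl}D_K(\hat x)$.

**Theorem 3.1** KKT Condition for (VOP) under Norm Closedness. *Let $\hat x$ be weakly efficient. Assume that either*

(i) *$\Lambda\subseteq T_K(\hat x)$, and each $f_l$ is Fréchet differentiable at $\hat x$ or Lipschitz near $\hat x$; or*

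(ii) *$\Lambda\subseteq\operatorname{cl}D_K(\hat x)$, and each $f_l$ is Gâteaux differentiable at $\hat x$ or Lipschitz near $\hat x$.*

*If $\mathcal A$ is norm closed, then (4) holds. More generally, (4) holds if $-G$ does not meet $\operatorname{cl}^*((\operatorname{cl}\mathcal A)\setminus\mathcal A)$.*

*Proof* As in [1, Lemma 2.2], we first check that

$$
\max_{l\in[1,L]}f_l^\diamond(\hat x,d)\ge0,\qquad\forall d\in\Lambda. \tag{5}
$$

In case (i), take $t_k\downarrow0$ and $d_k\to d$ with $\hat x+t_kd_k\in K$. The assumptions on $f_l$ give

$$
\limsup_{k\to\infty}\frac{f_l(\hat x+t_kd_k)-f_l(\hat x)}{t_k}\le f_l^\diamond(\hat x,d).
$$

If (5) failed, then $F(\hat x+t_kd_k)<F(\hat x)$ for large $k$, contrary to weak efficiency. In case (ii), the same argument with $d_k=d$ proves the inequality on $D_K(\hat x)$. It extends to the closure because each $f_l^\diamond(\hat x,\cdot)$ is continuous.

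The set $G$ is the convex hull of finitely many weak\* compact convex sets, so it is weak\* compact. Suppose that $-G$ and $\operatorname{cl}^*\mathcal A$ are disjoint. Strict separation gives $d\in X$ such that $\langle a,d\rangle\le0$ for all $a\in\mathcal A$ and $\max_{g\in G}\langle g,d\rangle<0$. This contradicts (5).

Hence there is $g\in G$ with $-g\in\operatorname{cl}^*\mathcal A$. By the hypothesis and (3), $-g\in\mathcal A$. □

For the cone $\mathcal B$, we obtain the following passage from asymptotic to exact multipliers.

**Corollary 3.1** *Let each $f_l$ be Gâteaux differentiable at $\hat x$ or Lipschitz near $\hat x$, and let $\mathcal B$ be norm closed. If some net in $G+\mathcal B$ converges weak\* to $0$, then $0\in G+\mathcal B$.*

*Proof* The set $G$ is weak\* compact, and $\mathcal B$ is weak\* closed by Corollary 2.1. Their sum is therefore weak\* closed. □

We next show that norm closedness cannot be weakened. Define the residual

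$$
\rho(x)=\sum_{i\in[1,m]}\max\{u_i(x),0\}+\sum_{j\in[1,n]}|v_j(x)| .
$$

**Theorem 3.2** Necessity of Norm Closedness. *Fix $L\ge1$, and suppose that $K-\hat x\subseteq\Lambda\subseteq T_K(\hat x)$. The following statements are equivalent:*

(i) *$\mathcal A$ is norm closed.*

(ii) *Condition (4) holds for every $F$ for which $\hat x$ is weakly efficient and each $f_l$ is Fréchet differentiable at $\hat x$ or Lipschitz near $\hat x$.*

(iii) *Condition (4) holds for every continuous linear $F$ for which $\hat x$ is weakly efficient.*

*If the $u_i$ are continuous and convex and the $v_j$ are continuous and affine, then $K-\hat x\subseteq\Lambda$ holds automatically. In that case (i)–(iii) are also equivalent to the following statement:*

(iv) *For every $F$ with continuous convex components for which $\hat x$ is weakly efficient, there is $\mu>0$ such that $\hat x$ is weakly efficient for $(f_1+\mu\rho,\dots,f_L+\mu\rho)^T$ on $X$.*

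*Proof* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Let $y\in\operatorname{cl}\mathcal A$. Then $y\le0$ on $\Lambda$, and hence on $K-\hat x$. So $\hat x$ is weakly efficient for $F_y=(-y,\dots,-y)^T$. For this objective, (4) says that $y\in\mathcal A$. Thus (iii)⇒(i).

Now let the constraints be convex and affine as stated. The subgradient inequality gives $K-\hat x\subseteq\Lambda$. Assume (ii), and let $F$ be as in (iv). Its components are locally Lipschitz, so (4) holds. Hence there are $\lambda_l\ge0$ with sum $1$, $\alpha_i\ge0$ and $\beta_j\in R$ such that $\hat x$ minimizes

$$
\sum_{l}\lambda_lf_l+\sum_{i\in M(\hat x)}\alpha_iu_i+\sum_j\beta_jv_j
$$

on $X$. If $\mu>0$ bounds all $\alpha_i$ and $|\beta_j|$, then $\hat x$ also minimizes $\sum_l\lambda_l(f_l+\mu\rho)$. This proves (iv).

Finally, assume (iv) and apply it to $F_y$ with $y\in\operatorname{cl}\mathcal A$. Then $\hat x$ minimizes $-y+\mu\rho$ on $X$. The sum rule gives $y\in\mu\,\partial\rho(\hat x)\subseteq\mathcal A$, and (i) follows. □

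## 4 Closed Ranges and Stable Duality

In this section, $Y$ is a second Banach space. We apply Theorem 2.1 to other closedness conditions used in optimization.

**Theorem 4.1** Closed Range Theorem for Convex Sets. *Let $T:X\to Y$ be a bounded linear operator.*

(i) *If $C\subseteq Y^*$ is convex and weak\* closed, then $T^*(C)$ is weak\* closed if and only if it is norm closed.*

(ii) *A finite sum of weak\* closed convex subsets of $X^*$ is weak\* closed if and only if it is norm closed.*

(iii) *Let $S\subseteq Y$ be a closed convex cone with dual cone $S^+$. The Farkas identity*

$$
T^*(S^+)=\{x^*\in X^*:\langle x^*,x\rangle\ge0\text{ whenever }Tx\in S\}
$$

*holds if and only if $T^*(S^+)$ is norm closed.*

*Proof* The sets in (i) and (ii) are convex, and they are weak\* σ-compact by Lemma 2.3. So Theorem 2.1 applies. In (iii), the right-hand side equals $\operatorname{cl}^*T^*(S^+)$ by the bipolar theorem, and (i) applies. □

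For $C=Y^*$, statement (i) is the classical one. We now turn to convex duality. Let $\Phi:X\times Y\to R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $\Phi(\cdot,0)\not\equiv+\infty$. Let $\Phi^*$ be its conjugate on $X^*\times Y^*$, and let $\Phi^{**}$ be the conjugate of $\Phi^*$ on $X^{**}\times Y^{**}$. For $x^*\in X^*$, put

$$
\varphi(x^*)=\sup_{x\in X}\{\langle x^*,x\rangle-\Phi(x,0)\},\qquad
\psi(x^*)=\sup_{\xi\in X^{**}}\{\langle\xi,x^*\rangle-\Phi^{**}(\xi,0)\},
$$

$$
h(x^*)=\inf_{y^*\in Y^*}\Phi^*(x^*,y^*).
$$

Up to sign, these are the values of the linearly perturbed primal problem, of its relaxation to the bidual, and of the dual problem. They satisfy $\varphi\le\psi\le h$. Put

$$
Q=\{(x^*,r)\in X^*\times R:\ \Phi^*(x^*,y^*)\le r\text{ for some }y^*\in Y^*\}.
$$

Statement (i) below is called stable duality. It is known to be equivalent to the weak\* closedness of $Q$ [7, 8].

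**Theorem 4.2** Stable Duality under Norm Closedness. *The following statements are equivalent:*

(i) *$\varphi=h$ on $X^*$, and the infimum defining $h(x^*)$ is attained whenever it is finite.*

(ii) *$\psi=h$ on $X^*$, and the infimum defining $h(x^*)$ is attained whenever it is finite.*

(iii) *$Q$ is norm closed.*

*Proof* The function $h$ is convex, and $h\not\equiv+\infty$ because $\Phi^*$ is proper. Its conjugate at $\xi\in X^{**}$ is $\Phi^{**}(\xi,0)$. For $\xi=x\in X$, this equals $\Phi(x,0)$. Since $\Phi(\cdot,0)\not\equiv+\infty$, the function $h$ has a weak\* continuous affine minorant.

The biconjugate theorem [17] for the dual pairs $(X^*,X)$ and $(X^*,X^{**})$ now gives

$$
\operatorname{epi}\varphi=\operatorname{cl}^*\operatorname{epi}h,\qquad \operatorname{epi}\psi=\operatorname{cl}\operatorname{epi}h .
$$

Moreover, $Q\subseteq\operatorname{epi}h\subseteq\operatorname{cl}Q$. Therefore (i) says that $Q=\operatorname{cl}^*Q$, and (ii) says that $Q=\operatorname{cl}Q$.

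The set $Q$ is a linear projection of the weak\* closed convex set $\operatorname{epi}\Phi^*$. It is thus convex and weak\* σ-compact. Theorem 2.1, applied in $(X\times R)^*$, completes the proof. □

In particular, stable duality for the relaxed problem rules out any gap between the original problem and its relaxation.

The choice $\Phi(x,y)=f(x)+g(x+y)$ gives $Q=\operatorname{epi}f^*+\operatorname{epi}g^*$. Hence the weak\* closedness condition of [6] may be tested in norm, as follows.

**Corollary 4.1** *Let $f,g$ be proper lower semicontinuous convex functions on $X$ whose domains meet. Then*

$$
(f+g)^*(x^*)=\min_{y^*\in X^*}\{f^*(x^*-y^*)+g^*(y^*)\},\qquad\forall x^*\in X^*,
$$

*if and only if $\operatorname{epi}f^*+\operatorname{epi}g^*$ is norm closed.*

Solvability of all the perturbed dual problems also excludes a duality gap.

**Corollary 4.2** *If the infimum defining $h(x^*)$ is finite and attained for every $x^*\in X^*$, then $\varphi=h$.*

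*Proof* The space $X^*$ is covered by the weak\* compact sets

$$
\{x^*\in B_p:\ \Phi^*(x^*,y^*)\le p\text{ for some }y^*\text{ with }\|y^*\|\le p\},\qquad p=1,2,\dots
$$

By Baire's theorem, one of them has an interior point in the norm topology. The finite convex function $h$ is then bounded above on a ball, so it is norm continuous. Attainment gives $Q=\operatorname{epi}h$. Thus $Q$ is norm closed, and Theorem 4.2 applies. □

## 5 Sharpness of the Closedness Results

In this section, we show that the preceding results concern closedness and do not extend to closures. We also show that dual attainment cannot be dropped from Corollary 4.2, and that σ-compact sets cannot be replaced by $G_\delta$ sets in Theorem 2.1. We use the following theorem of James.

**Lemma 5.1** (See [18]) *If $X$ is not reflexive, then there are bounded sequences $(x_k)$ in $X$ and $(x_p^*)$ in $X^*$ such that $\langle x_p^*,x_k\rangle=1$ for $p\le k$ and $\langle x_p^*,x_k\rangle=0$ for $p>k$.*

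**Theorem 5.1** *The following statements are equivalent:*

(i) *$X$ is reflexive.*

(ii) *$\operatorname{cl}\mathcal A=\operatorname{cl}^*\mathcal A$ for every (VOP) on $X$ and every feasible point satisfying the standing assumption of Sect. 2.*

(iii) *$\operatorname{dist}(0,G+\mathcal A)=0$ whenever $\hat x$ is weakly efficient and (i) or (ii) of Theorem 3.1 holds.*

(iv) *For every $\Phi$ as in Sect. 4, if $h$ is finite and norm continuous, then $\varphi=h$.*

(v) *Every norm closed convex weak\* $G_\delta$ subset of $X^*$ is weak\* closed.*

*Proof* If $X$ is reflexive, the norm closure and the weak\* closure of a convex subset of $X^*$ or $X^*\times R$ coincide. This gives (ii) and (v). Statements (iii) and (iv) follow from the proofs of Theorems 3.1 and 4.2.

Let $X$ be nonreflexive, and take the sequences of Lemma 5.1. Let $z\in X^*$ be a weak\* cluster point of $(x_p^*)$, and let $\xi\in X^{**}$ be a weak\* cluster point of $(x_k)$. Then

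$$
\langle z,x_k\rangle=0,\qquad\langle\xi,x_p^*\rangle=1,\qquad\langle\xi,z\rangle=0
$$

for all $k$ and $p$. Put

$$
a_p=2^{-p}(x_p^*-x_1^*),\qquad u(x)=\sup_p|\langle a_p,x\rangle|,\qquad c=z-x_1^* .
$$

Consider the single constraint $u(x)\le0$ at $\hat x=0$. The function $u$ is a continuous seminorm, and

$$
K=\Lambda=D_K(0)=T_K(0)=\bigcap_p\ker a_p .
$$

The functional $c$ vanishes on $K$. By the bipolar theorem, $c\in\operatorname{cl}^*\mathcal A$.

Since $a_p\to0$ in norm, the norm closed convex hull of $\{\pm a_p\}$ is norm compact. It is therefore weak\* closed, and so it equals $\partial^\diamond u(0)$. As $\xi$ vanishes at every $a_p$, it vanishes on $\mathcal A$. On the other hand, $\langle\xi,c\rangle=-1$. Hence

$$
\operatorname{dist}(c,\mathcal A)\ge1/\|\xi\|>0. \tag{6}
$$

This disproves (ii). It also disproves (iii), since $0$ is weakly efficient for $F=(-c,\dots,-c)^T$, for which $G=\{-c\}$.

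For (iv), take $Y=R$, and let $\Phi$ be the indicator function of $\{(x,y):\|x\|\le1,\ u(x)\le y\}$. Then $\Phi^*(x^*,y^*)=+\infty$ for $y^*>0$. For $t\ge0$, the minimax theorem gives

$$
\Phi^*(x^*,-t)=\sup_{\|x\|\le1}\{\langle x^*,x\rangle-tu(x)\}=\operatorname{dist}\big(x^*,t\,\partial^\diamond u(0)\big).
$$

Thus $h=\operatorname{dist}(\cdot,\mathcal A)$ is finite and Lipschitz. However, $\varphi(c)=0<h(c)$ by (6).

For (v), consider

$$
C=\Big\{y\in X^*:\ 0\le\langle y,x_1\rangle\le\langle y,x_2\rangle\le\cdots,\ \ \sup_k\langle y,x_k\rangle=1\Big\}.
$$

This set is convex because the supremum is a limit. It is norm closed because $(x_k)$ is bounded. It is the intersection of countably many weak\* closed half-spaces and the weak\* open sets

$$
\bigcup_k\{y:\langle y,x_k\rangle>1-1/\nu\},\qquad\nu=1,2,\dots,
$$

so it is a weak\* $G_\delta$ set. It contains every $x_p^*$ but not $z$. Hence it is not weak\* closed. □

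## References

1. Huang, N.J., Li, J., Wu, S.Y.: Optimality conditions for vector optimization problems. J. Optim. Theory Appl. **142**, 323–342 (2009)
2. Ye, J.J.: Nondifferentiable multiplier rules for optimization and bilevel optimization problems. SIAM J. Optim. **15**, 252–274 (2004)
3. Michel, P., Penot, J.-P.: A generalized derivative for calm and stable functions. Differ. Integral Equ. **5**, 433–454 (1992)
4. Craven, B.D., Koliha, J.J.: Generalizations of Farkas' theorem. SIAM J. Math. Anal. **8**, 983–997 (1977)
5. Börgens, E., Kanzow, C., Mehlitz, P., Wachsmuth, G.: New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions. SIAM J. Optim. **30**, 2956–2982 (2020)
6. Burachik, R.S., Jeyakumar, V.: A dual condition for the convex subdifferential sum formula with applications. J. Convex Anal. **12**, 279–290 (2005)
7. Burachik, R.S., Jeyakumar, V., Wu, Z.Y.: Necessary and sufficient conditions for stable conjugate duality. Nonlinear Anal. **64**, 1998–2006 (2006)
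8. Boţ, R.I.: Conjugate Duality in Convex Optimization. Lecture Notes in Economics and Mathematical Systems, vol. 637. Springer, Berlin (2010)
9. Megginson, R.E.: An Introduction to Banach Space Theory. Springer, New York (1998)
10. Kato, T.: Perturbation Theory for Linear Operators. Springer, Berlin (1966)
11. Jameson, G.J.O.: The duality of pairs of wedges. Proc. Lond. Math. Soc. **24**, 531–547 (1972)
12. Mordukhovich, B.S., Nghia, T.T.A.: Constraint qualifications and optimality conditions for nonconvex semi-infinite and infinite programs. Math. Program. **139**, 271–300 (2013)
13. Bednarczuk, E.M., Leśniewski, K.W., Rutkowski, K.E.: Abadie condition for infinite programming problems under Relaxed Constant Rank Constraint Qualification Plus. arXiv:2112.07460 (2021)
14. Deutsch, F., Hundal, H., Zikatanov, L.: Visible points in convex sets and best approximation. In: Computational and Analytical Mathematics, pp. 349–364. Springer, New York (2013)
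15. Bourgain, J., Rosenthal, H.P.: Applications of the theory of semi-embeddings to Banach space theory. J. Funct. Anal. **52**, 149–188 (1983)
16. Schaefer, H.H.: Topological Vector Spaces. Springer, New York (1971)
17. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, Singapore (2002)
18. James, R.C.: Weak compactness and reflexivity. Isr. J. Math. **2**, 101–119 (1964)
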